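# A Sharp PAC-Bayesian Bound for Kernel Alignment with Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letarte, Morvant and Germain (2019) learn a kernel by reweighting Fourier features, and control its alignment loss with PAC-Bayesian bounds for U-statistics. We determine the best bound of this kind, to first order in the complexity term. Once an explicit function of the class proportions is subtracted, the loss can be converted into an error rate. We prove that this rate obeys the PAC-Bayes-kl inequality with the full sample size $n$, for any number of classes and with no further assumption. The posterior then costs at most $\sqrt{\mathrm{KL}/(2n)}$ to first order, as if the loss were an average of independent terms, and only $O(\mathrm{KL}/n)$ at both ends of the range of the loss. A matching lower bound holds for the KL divergence and for every power divergence.

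## 1 INTRODUCTION

The accuracy of a kernel machine depends on a kernel that is usually fixed in advance. Kernel alignment (Cristianini et al., 2001; Cortes et al., 2012) lets the data make this choice, by favoring kernels that are large on pairs with equal labels and small on the other pairs. Random Fourier features (Rahimi and Recht, 2007) supply a convenient family of candidates, since every distribution over frequencies defines a kernel. Sinha and Duchi (2016) optimize this distribution under a divergence constraint. Letarte et al. (2019) justify the procedure by treating the initial distribution as a prior and the learned one as a posterior.

The empirical alignment is an average over dependent pairs, and the available PAC-Bayesian guarantees handle it as an arbitrary bounded U-statistic. This has two costs. The effective sample size is at most $n/2$. Moreover, the guarantees are weakest for losses near $1/2$, which is where the loss lies when the features are weak or the classes are numerous.

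We remove both costs by using the geometry of the loss. For given class proportions, the alignment loss lives in an explicit interval of length $1/2$. Our main finding is that its position in this interval satisfies the same one-sided data processing inequality as the disagreement rate of two independent coin flips.

Section 2 fixes notation and reviews the known bounds. Section 3 states the data processing inequality, and Section 4 derives the generalization bounds from it. Section 5 proves the lower bound. The supplementary material contains the remaining proofs.

## 2 FOURIER FEATURES AND KERNEL ALIGNMENT

**Problem setting.** Let $Y$ be a finite label set, $\mathcal D$ a distribution on $\mathbb R^d\times Y$, and $S\sim\mathcal D^n$ with $n\ge2$. A frequency $\omega\in\mathbb R^d$ defines the unit vector $\mathbf z_\omega(\mathbf x)=(\cos(\omega\cdot\mathbf x),\sin(\omega\cdot\mathbf x))$ and the hypothesis $h_\omega(\mathbf x-\mathbf x')=\mathbf z_\omega(\mathbf x)\cdot\mathbf z_\omega(\mathbf x')$. A distribution $q$ over frequencies defines the kernel $k_q=\mathbb E_{\omega\sim q}h_\omega$. A prior $p$ is any such distribution that does not depend on $S$.

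Put $\lambda(y,y')=1$ if $y=y'$, and $\lambda(y,y')=-1$ otherwise. The alignment loss under a distribution $P$ of examples is
$$\mathcal L_P(k)=\mathbb E_{((\mathbf x,y),(\mathbf x',y'))\sim P^2}\ \frac{1-\lambda(y,y')\,k(\mathbf x-\mathbf x')}2 .$$
The empirical loss $\widehat{\mathcal L}_S(k)$ averages the same quantity over the pairs $i\ne j$ of $S$. If $P_S$ is the empirical distribution, then $\mathcal L_{P_S}(k_q)=(1-\frac1n)\widehat{\mathcal L}_S(k_q)$. Throughout, $\varepsilon\in(0,1)$, $v_+=\max(v,0)$, and $\mathrm{kl}$ is the KL divergence between Bernoulli laws.

**Known second order bounds.** For $\mu>1$, let
$$D_\mu(q\|p)=\mathbb E_p\Big(\frac{dq}{dp}\Big)^\mu-1,\qquad C_\mu=\frac{\ln(1+D_\mu(q\|p))}{\mu-1}+\ln\frac1\varepsilon .$$
For $1<\mu\le2$, the main theorem of Letarte et al. (2019, Theorem 4) asserts that with probability $1-\varepsilon$, for all $q$,
$$\mathcal L_{\mathcal D}(k_q)\le\widehat{\mathcal L}_S(k_q)+\Big(\frac{e^{C_\mu/\mu}}{2\sqrt n}\Big)^{\mu-1}.\tag{1}$$
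Jensen's inequality gives
$$\mathrm{KL}(q\|p)\le\frac{\ln(1+D_\mu(q\|p))}{\mu-1},\tag{2}$$
so a KL bound already avoids the exponential in (1). The U-statistic bound of Lever et al. (2013) is one. A sharper benchmark is the chromatic bound of Ralaivola et al. (2010), which here reads
$$\mathrm{kl}\big(\widehat{\mathcal L}_S(k_q)\,\big\|\,\mathcal L_{\mathcal D}(k_q)\big)\le\frac{\mathrm{KL}(q\|p)+\ln\frac{\lfloor n/2\rfloor+1}\varepsilon}{\lfloor n/2\rfloor}.\tag{3}$$
It rests on the blocking argument of Hoeffding (1963), and its penalty is about $\sqrt{\mathrm{KL}/n}$ for losses near $1/2$. A recent finite-population form of Hoeffding's inequality avoids the rounding but keeps the size $n/2$ (Ai et al., 2026). Refined changes of measure (Bégin et al., 2016; Liu et al., 2026) act on a different step, and take the concentration of the loss as given.

**Two corrections.** For $\mu>2$, Theorem 4 of Letarte et al. states a penalty of order $n^{-(1-1/\mu)}=o(n^{-1/2})$. This cannot hold. Take $\mathbf x=0$, two labels of probabilities $\frac34$ and $\frac14$, and $q=p$. Then $\sqrt n(\widehat{\mathcal L}_S-\mathcal L_{\mathcal D})$ has a nondegenerate Gaussian limit. The underlying result of Alquier and Guedj (2018) requires the moment of order $\mu/(\mu-1)$, not $\mu$.

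The variance bound $1/(4n)$ of their Lemma 6 also fails. With $\mathbf x=0$, one label of probability $\frac34$ and many rare labels, the limit of $n\operatorname{Var}(\widehat{\mathcal L}_S)$ is arbitrarily close to $27/64$. We use neither statement.

## 3 THE EXCESS LOSS AS AN ERROR RATE

In the last example, the large variance comes from the class proportions. These are common to all frequencies, so the posterior should not have to pay for them. For a distribution $P$ with class proportions $\pi_y$, define
$$\rho=\big(2\max_y\pi_y-1\big)_+,\qquad \mathcal L^\circ_P=\frac{1+\rho^2}2-\sum_y\pi_y^2,\qquad \mathcal R_P(k)=\mathcal L_P(k)-\mathcal L_P^\circ .$$
We call $\mathcal L^\circ_P$ the *floor* and $\mathcal R_P$ the *excess loss*, and write $\widehat{\mathcal R}_S=\mathcal R_{P_S}$. With two labels the floor is zero, so $\mathcal R_P=\mathcal L_P$. With $K\ge2$ equally likely labels it is $\frac12-\frac1K$.

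**Proposition 1.** *For all $P$ and $q$, we have $0\le\mathcal R_P(k_q)\le\frac12$.*

A binary classifier with error rate $\theta$ misjudges whether two examples share a label with probability $2\theta(1-\theta)$. Inverting this relation, we attach to $r\in[0,\frac12]$ the error rate $\theta(r)=\frac12(1-\sqrt{1-2r})$. For $r\ge0$ and $r'\in[0,\frac12]$, set
$$\Psi(r\|r')=\begin{cases}\mathrm{kl}\big(\theta(r)\,\|\,\theta(r')\big)&\text{if } r<r',\\ 0&\text{otherwise.}\end{cases}$$

**Proposition 2.** *For every $\omega$ and all distributions $P,Q$ on $\mathbb R^d\times Y$,*
$$\Psi\big(\mathcal R_Q(h_\omega)\,\big\|\,\mathcal R_P(h_\omega)\big)\le\mathrm{KL}(Q\|P).$$

Ordinary data processing on pairs would cost $\mathrm{KL}(Q^2\|P^2)=2\,\mathrm{KL}(Q\|P)$. With two labels, $1-2\mathcal R_P(h_\omega)$ is the squared norm of a mean, and Proposition 2 follows by projecting on a line. With three or more labels, $\lambda$ is indefinite and this argument is unavailable. Section A.1 proves a $\chi^2$ inequality instead and integrates it along the segment from $P$ to $Q$. The integration step is borrowed from Nishiyama and Sason (2020), who apply it to the Hammersley–Chapman–Robbins inequality.

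## 4 PAC-BAYESIAN ANALYSIS

### 4.1 Sharp KL-Bound

**Theorem 3.** *Let $\eta\in(0,1)$ and let $p$ be a prior. With probability at least $1-\varepsilon$ over $S\sim\mathcal D^n$, every $q$ satisfies*
$$\Psi\Big(\widehat{\mathcal R}_S(k_q)+\frac2{\eta n}\ \Big\|\ \mathcal R_{\mathcal D}(k_q)\Big)\le\frac{\mathrm{KL}(q\|p)+\ln\frac1{\eta\varepsilon}}{(1-\eta)^2\,n}.$$

*Proof.* Fix $\omega$ and omit $h_\omega$ from the notation. Lemma 11 of the supplementary material shows that for $t>0$,
$$\ln\mathbb E_S\,e^{-nt\widehat{\mathcal R}_S}\le n\sup_Q\big[-t\mathcal R_Q-(1-\eta)\mathrm{KL}(Q\|\mathcal D)\big]+\frac{2t}\eta.\tag{4}$$
The function $\psi=\Psi(\cdot\|\mathcal R_{\mathcal D})$ is convex by Lemma 10(a). It is continuous, strictly decreasing on $[0,\mathcal R_{\mathcal D}]$, and zero afterwards. Given $0<r<\mathcal R_{\mathcal D}$, choose $t=-(1-\eta)\psi'(r)>0$. Proposition 2 gives
$$(1-\eta)\mathrm{KL}(Q\|\mathcal D)\ge(1-\eta)\psi(\mathcal R_Q)\ge(1-\eta)\psi(r)-t(\mathcal R_Q-r).$$
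The supremum in (4) is thus at most $-tr-(1-\eta)\psi(r)$. By Markov's inequality,
$$\Pr\Big(\widehat{\mathcal R}_S+\frac2{\eta n}\le r\Big)\le e^{-(1-\eta)n\psi(r)}.$$
Hence $Z_\omega=(1-\eta)\,n\,\psi(\widehat{\mathcal R}_S+\frac2{\eta n})$ satisfies $\Pr(Z_\omega\ge z)\le e^{-z}$ for all $z>0$. It follows that $\mathbb E_Se^{(1-\eta)Z_\omega}\le1/\eta$.

The last step is standard (McAllester, 2003). By Fubini's theorem and Markov's inequality, $\mathbb E_{\omega\sim p}e^{(1-\eta)Z_\omega}\le1/(\eta\varepsilon)$ with probability at least $1-\varepsilon$. On this event, the Donsker–Varadhan formula yields
$$(1-\eta)\,\mathbb E_{\omega\sim q}Z_\omega\le\mathrm{KL}(q\|p)+\ln\frac1{\eta\varepsilon}\quad\text{for all }q.$$
Both excess losses are linear in $q$, so Lemma 10(a) moves the expectation inside $\Psi$. ∎

Neither $d$ nor $|Y|$ appears in the bound. Optimizing $\eta$ gives a statement with the same form as the bound of Seeger (2002) for independent losses.

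**Corollary 4.** *With probability at least $1-\varepsilon$, every $q$ satisfies*
$$\Psi\big(\widehat{\mathcal R}_S(k_q)\,\big\|\,\mathcal R_{\mathcal D}(k_q)\big)\le\frac{C+70(1+C)^{2/3}}n,\qquad\text{where } C=\mathrm{KL}(q\|p)+\ln\frac1\varepsilon .$$

This form is meant for comparison with the lower bound, and Theorem 3 is better for computation. With two labels, the hyperbolic cosine argument of Pinelis (1994) gives another parameter-free version.

**Proposition 5.** *If $|Y|=2$, then with probability at least $1-\varepsilon$, every $q$ satisfies*
$$\Psi\big((1-\tfrac1n)\widehat{\mathcal L}_S(k_q)\,\big\|\,\mathcal L_{\mathcal D}(k_q)\big)\le\frac{\mathrm{KL}(q\|p)+\ln\frac{2n}\varepsilon}n .$$

For example, take $n=10^4$, $\varepsilon=0.05$, $\mathrm{KL}(q\|p)=10$ and $\widehat{\mathcal L}_S(k_q)=0.48$. Since $\mathrm{kl}(0.48\|0.5)<0.001$, bound (3) does not exclude $\frac12$, the worst possible loss. Proposition 5 and Pinsker's inequality give $\mathcal L_{\mathcal D}(k_q)<0.492$.

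### 4.2 Explicit Bounds for $f$-Divergences

The next statement replaces (1), for all $\mu>1$ at once.

**Corollary 6.** *Let $\eta\in(0,1)$. With probability at least $1-2\varepsilon$, for every $q$ and every $\mu>1$,*
$$\mathcal L_{\mathcal D}(k_q)\le\widehat{\mathcal L}_S(k_q)+2\sqrt{r(1-2r)\,\gamma}+4\gamma+\sqrt{\frac{\ln(1/\varepsilon)}{2n}}+\frac3{\eta n},$$
*where*
$$r=\min\Big\{\frac12,\ \widehat{\mathcal R}_S(k_q)+\frac2{\eta n}\Big\},\qquad\gamma=\frac{\frac1{\mu-1}\ln(1+D_\mu(q\|p))+\ln\frac1{\eta\varepsilon}}{(1-\eta)^2n}.$$
*The same holds with $\mathrm{KL}(q\|p)$ in place of $\frac1{\mu-1}\ln(1+D_\mu(q\|p))$.*

Three consequences go beyond (3).

1. We always have $2\sqrt{r(1-2r)\gamma}\le\sqrt{\gamma/2}$. To first order, the worst-case cost of the posterior drops from $\sqrt{\mathrm{KL}/n}$ to $\sqrt{\mathrm{KL}/(2n)}$.
2. When $r$ is within $O(\gamma)$ of $0$ or of $\frac12$, the posterior costs only $O(\gamma)$. This holds even when the floor is close to $\frac12$.
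3. If $S$ has $K$ equally frequent labels and $\widehat{\mathcal L}_S(k_q)\le\frac12$, then $\widehat{\mathcal R}_S(k_q)\le\frac1K$. The leading cost of the posterior is then at most about $2\sqrt{\mathrm{KL}/(Kn)}$, a gain of order $\sqrt K$.

For two labels, variance-sensitive inequalities for U-statistics (e.g., Maurer, 2019) offer another route to such orders of magnitude. Biggs et al. (2023) obtain a rate $\mathrm{KL}/n$, with unspecified constants, in two-sample testing. What Theorem 3 adds is the exact function $\Psi$ and its validity for every label set.

**Pseudo-posterior.** The floor does not depend on $q$, so Theorem 3 involves the posterior only through $\widehat{\mathcal L}_S(k_q)$ and $\mathrm{KL}(q\|p)$. The pseudo-posterior $q_\tau\propto p\,e^{-\tau\widehat{\mathcal L}_S(h_\omega)}$ of Letarte et al. minimizes $\widehat{\mathcal L}_S(k_q)+\mathrm{KL}(q\|p)/\tau$. It therefore has the best guarantee among posteriors with the same KL divergence, and their algorithm needs no change.

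## 5 A MATCHING LOWER BOUND

The kernel learning algorithms of Sinha and Duchi and of Letarte et al. use a uniform prior on $N$ sampled frequencies. If these are drawn from a density, their first coordinates are almost surely linearly independent over $\mathbb Q$. Our lower bound applies to every such prior. It uses point mass posteriors, for which both sides of (2) equal $\ln N$ for every $\mu$.

**Theorem 7.** *Let $|Y|\ge2$ and $\varepsilon\le\frac12$. Let $p$ be uniform on $N$ frequencies whose first coordinates are linearly independent over $\mathbb Q$, and put $C=\ln(N/\varepsilon)$. Let $r=2\frac jn(1-\frac jn)$ for an integer $0\le j<n/2$, and let $r'\in(r,\frac12]$ satisfy*
$$\Psi(r\|r')\le\frac{C-\frac12\ln(1+C)-3}n .$$
*For every $\zeta>0$ there is a distribution $\mathcal D$, using two labels, such that with probability greater than $\varepsilon$ some point mass $q$ on the support of $p$ has*
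$$\widehat{\mathcal R}_S(k_q)\le r+\zeta\qquad\text{and}\qquad\mathcal R_{\mathcal D}(k_q)\ge r'-\zeta .$$

*Proof.* Call the frequencies $\omega_1,\dots,\omega_N$. By Kronecker's density theorem, each $\mathbf s\in\{\pm1\}^N$ admits a point $\mathbf x(\mathbf s)$ on the first axis with $|\mathbf z_{\omega_l}(\mathbf x(\mathbf s))-(s_l,0)|\le\zeta$ for all $l$.

To generate an example, draw $y$ uniformly from $\{\pm1\}$. Draw independent signs $\sigma_1,\dots,\sigma_N$, each negative with probability $\theta(r')$, and set $\mathbf x=\mathbf x(y\boldsymbol\sigma)$. The loss of $h_{\omega_l}$ on a pair is within $\zeta$ of $\mathbf 1[\sigma_l\ne\sigma'_l]$. Hence $\mathcal R_{\mathcal D}(h_{\omega_l})\ge r'-\zeta$ for all $l$. Also, $\widehat{\mathcal R}_S(h_{\omega_l})\le r+\zeta$ whenever at most $j$ examples have $\sigma_l=-1$. These $N$ events are independent, and each has probability $\beta=\Pr(\mathrm{Bin}(n,\theta(r'))\le j)$.

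Let $\kappa=n\,\mathrm{kl}(\frac jn\|\theta(r'))=n\Psi(r\|r')$. For $1\le j<n\theta(r')$, Zubkov and Serov (2013) prove that $\beta\ge\Pr(\mathcal N(0,1)\ge\sqrt{2\kappa})$. For $j=0$ we have $\beta=e^{-\kappa}$. The Gaussian tail at $v\ge0$ is at least the density divided by $1+v$, so in both cases
$$\beta\ge\frac{e^{-\kappa}}{\sqrt{2\pi}\,(1+\sqrt{2\kappa})}\ge\frac{e^{-\kappa}}{\sqrt{6\pi(1+C)}}\ge2e^{-C}=\frac{2\varepsilon}N .$$
At least one of the events therefore occurs with probability at least $1-e^{-2\varepsilon}>\varepsilon$. ∎

Consider any valid bound on $\mathcal R_{\mathcal D}(k_q)$ that is a function of $n$, $\varepsilon$, the divergences $\mathrm{KL}$ and $D_\mu$, and $\widehat{\mathcal R}_S(k_q)$, and is nondecreasing and right-continuous in the last argument. In the setting of Theorem 7, its value at $r$ must be at least $r'$. The function $\Psi(r\|\cdot)$ is convex and vanishes at $r$. For large $C$, the gap certified by Corollary 4 is therefore within a factor
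$$\frac{C+70(1+C)^{2/3}}{C-\frac12\ln(1+C)-3}=1+O(C^{-1/3})$$
of the gap certified by that bound, uniformly in $n$, $j$, $d$ and $|Y|$. Foong et al. (2021) and Hellström and Guedj (2024) study the related question of the best comparator function for independent losses.

## 6 CONCLUSION & PERSPECTIVES

Measured from its floor and converted into an error rate, the kernel alignment loss satisfies the same PAC-Bayesian inequality as the error of a classifier on $n$ independent examples. This sharpens the second order bounds of Letarte et al. under their own assumptions, and the result is optimal to first order in the complexity.

The optimality is a worst-case statement. Better bounds may exist for a particular continuous prior, for prescribed proportions of three or more classes, or when further statistics of the sample are used. We also do not know whether the remainder $C^{2/3}$ in Corollary 4 can be made logarithmic. Finally, the guarantees concern the learned kernel, and a predictor built on it needs a separate analysis.

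## A Supplementary Material

Unless a posterior is mentioned, $\omega$ is fixed, $u=\mathbf z_\omega(\mathbf x)$, and $\mathcal R_P$ means $\mathcal R_P(h_\omega)$. Let $m_y=\pi_y\,\mathbb E_P[u\mid y]$ and $M=\sum_ym_y$. Since $1-2\mathcal L_P(h_\omega)=2\sum_y|m_y|^2-|M|^2$, we have
$$2\mathcal R_P=|M|^2+2\sum_y\big(\pi_y^2-|m_y|^2\big)-\rho^2.\tag{5}$$
Differentiating $\mathrm{kl}(\frac{1-a}2\|\frac{1-b}2)$ in $b$ shows that
$$\Psi(r\|r')=\phi\big(\sqrt{(1-2r)_+},\sqrt{1-2r'}\big),\qquad\text{where }\ \phi(a,b)=\int_b^1\frac{(a-v)_+}{1-v^2}\,dv.\tag{6}$$
On $[0,1]^2$, the function $\phi$ is continuous, nondecreasing in $a$ and nonincreasing in $b$.

### A.1 Geometry of the Excess Loss

Fix $P$ and discard the labels of probability zero. Let label $1$ be a most likely one, and put $e_1=1$ and $e_y=-1$ for $y\neq1$. For families $V=(V_y)$ with $V_y=(w_y,s_y)\in\mathbb R^2\times\mathbb R$, define
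$$\langle V,V'\rangle=\sum_y\pi_y\,V_y\cdot V'_y,\qquad\Gamma(V)=\Big|\sum_y\pi_yw_y\Big|^2+2\sum_y\pi_y^2s_y^2-\rho\sum_ye_y\pi_y|V_y|^2 .$$

**Lemma 8.** *The numbers $\tau_y=2\pi_y-\rho e_y$ lie in $[0,1]$, and $0\le\Gamma(V)\le\|V\|^2$ for all $V$.*

*Proof.* If $\rho=0$, then $\tau_y=2\pi_y\le1$. If $\rho>0$, then $\tau_1=1$, and $\tau_y=2(\pi_1+\pi_y)-1\in[0,1]$ for $y\ne1$. The variables $s_y$ contribute $\sum_y\pi_y\tau_ys_y^2$ to $\Gamma$. It remains to show that the contribution $\Gamma_w$ of the $w_y$ lies between $0$ and $\sum_y\pi_y|w_y|^2$.

For $\rho=0$ this is Jensen's inequality. For $\rho>0$, put $\bar\pi=1-\pi_1$, so that $\rho=\pi_1-\bar\pi$. Let $\bar w=\sum_{y\ne1}\pi_yw_y/\bar\pi$ (zero if $\bar\pi=0$) and $\Sigma=\sum_{y\ne1}\pi_y|w_y-\bar w|^2$. Expanding the squares gives
$$\Gamma_w=\pi_1\bar\pi\,|w_1+\bar w|^2+\rho\Sigma,\qquad\sum_y\pi_y|w_y|^2-\Gamma_w=|\pi_1w_1-\bar\pi\bar w|^2+(1-\rho)\Sigma .$$
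Both are nonnegative. ∎

**Proof of Proposition 1.** Let $c_y=m_y/\pi_y$, $\sigma_y=\sqrt{1-|c_y|^2}$ and $U_y=(c_y,\sigma_y)$. Then $\|U\|=1$, and $\Gamma(U)=2\mathcal R_P$ by (5). Apply Lemma 8 and average over $\omega\sim q$. ∎

We may now define $b(P)=\sqrt{1-2\mathcal R_P}\in[0,1]$.

**Lemma 9.** *If $\chi^2(Q\|P)<\infty$, then*
$$b(Q)\le b(P)+\sqrt{\big(1-b(P)^2\big)\,\chi^2(Q\|P)}.$$

*Proof.* Primes denote quantities attached to $Q$. Conditional moments are taken under $P$, and $U$ is as above.

*Step 1: representing $Q$ by a vector.* Let $F=dQ/dP$ and $f_y=\mathbb E[F\mid y]=\pi'_y/\pi_y$. Since $\mathbb E[|u-c_y|^2\mid y]=\sigma_y^2$, the Cauchy–Schwarz inequality provides $g_y\in\mathbb R^2$ with
$$\mathbb E\big[(F-f_y)(u-c_y)\mid y\big]=\sigma_yg_y,\qquad|g_y|^2\le\operatorname{Var}(F\mid y).$$
The vector $W_y=(\sigma_yg_y,\,-c_y\cdot g_y)$ is orthogonal to $U_y$, and $|W_y|\le|g_y|$. Set $V_y=(w_y,s_y)=f_yU_y+W_y$, $\Delta=V-U$ and $\chi_Y^2=\sum_y\pi_yf_y^2-1$. By the law of total variance,
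$$\langle\Delta,U\rangle=0,\qquad\|\Delta\|^2=\chi_Y^2+\|W\|^2\le\chi^2(Q\|P).\tag{7}$$
We have $\pi_yw_y=m'_y$ and $|V_y|^2=f_y^2+|W_y|^2$. Thus $\pi_y^2s_y^2=\pi_y'^2-|m'_y|^2+\pi_y^2|W_y|^2$, and (5) applied to $Q$ gives
$$\Gamma(V)=2\mathcal R_Q+\sum_y\pi_y\tau_y|W_y|^2+\rho'^2-\rho\sum_ye_y\pi_yf_y^2.\tag{8}$$

*Step 2: the class proportions.* We claim that
$$\rho'^2\le\chi_Y^2+\rho\sum_ye_y\pi_yf_y^2.\tag{9}$$
If $\rho=0$, then $\rho'\le2\max_y(\pi'_y-\pi_y)\le\sum_y|\pi'_y-\pi_y|\le\chi_Y$. If $\rho>0$, the right side of (9) equals
$$2\pi_1'^2+2(1-\pi_1)\sum_{y\ne1}\pi_yf_y^2-1\ \ge\ 2\pi_1'^2+2(1-\pi'_1)^2-1=(2\pi'_1-1)^2,$$
where we used Cauchy–Schwarz. Every $\pi_y'$ is at most $\max(\pi_1',1-\pi_1')$, so $\rho'\le|2\pi'_1-1|$. This proves (9). Combining (7), (8), (9) and $\tau_y\le1$, we get
$$\Gamma(V)\le2\mathcal R_Q+\|\Delta\|^2.\tag{10}$$

*Step 3: conclusion.* Write $b=b(P)$, $\bar b=\sqrt{1-b^2}$ and $\delta=\|\Delta\|$. By (7), it suffices to show $b(Q)\le b+\bar b\delta$. This is clear if $\bar b=0$. It is also clear if $b\delta>\bar b$, because then $b+\bar b\delta\ge1/b\ge1$.

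In the remaining case, let $T$ be the self-adjoint operator of the form $\Gamma$. Lemma 8 gives $0\preceq T\preceq I$, and $\langle U,TU\rangle=\bar b^2$. Hence $\|TU-\bar b^2U\|^2\le\bar b^2-\bar b^4=b^2\bar b^2$. By Cauchy–Schwarz for $\Gamma$, and because $\langle\Delta,U\rangle=0$,
$$\bar b\sqrt{\Gamma(V)}\ge\langle V,TU\rangle=\bar b^2+\langle\Delta,TU-\bar b^2U\rangle\ge\bar b\,(\bar b-b\delta)\ge0 .$$
Now (10) gives $b(Q)^2\le1+\delta^2-(\bar b-b\delta)^2=(b+\bar b\delta)^2$. ∎

**Proof of Proposition 2.** We may assume that $Q\ll P$ and that $a=b(Q)$ exceeds $b(P)$. Let $F=dQ/dP$, $P_t=(1-t)P+tQ$, $b_t=b(P_t)$, and
$$I(t)=\mathbb E_P\frac{(F-1)^2}{1+t(F-1)}\le\frac2{\min(t,1-t)}\qquad(0<t<1).$$
Taylor's formula for $v\ln v$ gives $\mathrm{KL}(Q\|P)=\int_0^1(1-t)I(t)\,dt$. Since $\chi^2(P_s\|P_t)=(s-t)^2I(t)$, Lemma 9 yields
$$b_s-b_t\le|s-t|\sqrt{(1-b_t^2)I(t)}\qquad(0\le s\le1,\ 0<t<1).\tag{11}$$
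So $b_t$ is locally Lipschitz on $(0,1)$, with $\dot b_t\le\sqrt{(1-b_t^2)I(t)}$ almost everywhere. It is continuous on $[0,1]$ by (5).

Let $t_0$ be the first time at which $b_t=a$. For almost every $t<t_0$, the bound on $\dot b_t$ and (11) with $s=1$ give
$$-\frac d{dt}\phi(a,b_t)=\frac{(a-b_t)\,\dot b_t}{1-b_t^2}\le(1-t)I(t).$$
Integrating over $(0,t_0)$ yields $\phi(a,b_0)\le\mathrm{KL}(Q\|P)$. By (6), this is the claim. ∎

### A.2 Properties of $\Psi$

**Lemma 10.**

*(a) For bounded random variables $r\ge0$ and $r'\in[0,\frac12]$, we have $\Psi(\mathbb Er\|\mathbb Er')\le\mathbb E\,\Psi(r\|r')$.*

*(b) For $r,r'\in[0,\frac12]$, $s\ge0$ and $\eta\in(0,1)$, we have $\Psi(r\|r')\le\dfrac{\Psi(r+s\|r')}{1-\eta}+\dfrac{2s}\eta$.*

*(c) For $0\le r<r'\le\frac12$, we have $(r'-r)^2\le4r'(1-2r)\,\Psi(r\|r')$.*

*Proof.* Let $a=\sqrt{(1-2r)_+}$ and $b=\sqrt{1-2r'}$.

(a) As $\mathbb Ea^2\ge(1-2\mathbb Er)_+$, it suffices to prove $\phi(\|a\|_2,\|b\|_2)\le\mathbb E\phi(a,b)$. Replacing $b$ by $\min(a,b)$ preserves the right side and does not decrease the left side. So assume $b\le a$, and also $\|a\|_2>0$. With $v_t=b+t(a-b)$ and the convention $0/0=0$,
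$$\phi(a,b)=\int_0^1(1-t)\frac{(a-b)^2}{1-v_t^2}\,dt.\tag{12}$$
Let $w=a/\|a\|_2$. Cauchy–Schwarz gives
$$\big(\mathbb E[w(a-b)]\big)^2\le\mathbb E\big[w^2(1-v_t^2)\big]\ \mathbb E\frac{(a-b)^2}{1-v_t^2}\le\big(1-(\mathbb E[wv_t])^2\big)\ \mathbb E\frac{(a-b)^2}{1-v_t^2}.$$
By (12), $\phi(\mathbb E[wa],\mathbb E[wb])\le\mathbb E\phi(a,b)$. We conclude with $\mathbb E[wa]=\|a\|_2$ and $\mathbb E[wb]\le\|b\|_2$.

(b) Let $a_1=\sqrt{(a^2-2s)_+}$ and $a_2=\sqrt{(a^2-2s/\eta)_+}$. If $a_2>0$, concavity of the square root gives $a_1\ge(1-\eta)a+\eta a_2$. Then $a_1-v\ge(1-\eta)(a-v)$ for $v<a_2$. So the range $v<a_2$ contributes at most $\phi(a_1,b)/(1-\eta)$ to the integral (6). On $[a_2,a]$ the integrand is at most $a$, so this range contributes at most $a(a-a_2)\le a^2-a_2^2\le2s/\eta$.

(c) By (12), $\phi(a,b)\ge\frac{(a-b)^2}{2(1-b^2)}=\frac{(a-b)^2}{4r'}$. Moreover $r'-r=\frac12(a^2-b^2)\le a(a-b)$. ∎

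### A.3 Exponential Moment

We linearize the convex part of $-\mathcal R_Q$ with a Gaussian vector (the Hubbard–Stratonovich transform), and bound the error by a Gaussian width. This technique comes from work on the Wills functional and on mean-field approximation (Vitale, 1996; Eldan, 2018; Augeri, 2019). We need the dual form of the transportation inequality of Talagrand (1996), due to Bobkov and Götze (1999). For a standard Gaussian vector $g$ and a Lipschitz function $H$, it states that
$$\ln\mathbb E\exp\Big(\inf_{g'}\big[H(g')+\tfrac12|g-g'|^2\big]\Big)\le\mathbb E\,H(g).\tag{13}$$

**Lemma 11.** *Inequality (4) holds for all $t>0$ and $\eta\in(0,1)$.*

*Proof.* Let $\xi(\mathbf x,y)\in(\mathbb R^3)^Y$ have $(1,u)$ in block $y$ and zeros elsewhere. Then $|\xi|^2=2$ and $X_Q:=\mathbb E_Q\xi=(\pi_y,m_y)_y$. Since $\rho^2=\sum_y(2\pi_y-1)_+^2$, identity (5) reads
$$-\mathcal R_Q=|X_Q|^2+G(X_Q),\qquad G=-\tfrac12|M|^2-\sum_y\big[2\pi_y^2-\tfrac12(2\pi_y-1)_+^2\big].$$
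The function $G$ is concave. With $s=\sqrt{2nt}$,
$$\mathbb E_Se^{-nt\widehat{\mathcal R}_S}=\mathbb E_g\,e^{\Lambda(g)},\qquad\Lambda(g)=\ln\mathbb E_S\exp\big(nt\,G(X_{P_S})+s\,g\cdot X_{P_S}\big).$$

Fix $g$, and let $\nu$ be the law of $S$ tilted by the last exponential. Then
$$\Lambda(g)=\mathbb E_\nu\big[nt\,G(X_{P_S})+s\,g\cdot X_{P_S}\big]-\mathrm{KL}(\nu\|\mathcal D^n).$$
By symmetry, all marginals of $\nu$ equal some $Q$. Thus $\mathbb E_\nu X_{P_S}=X_Q$ and $\mathrm{KL}(\nu\|\mathcal D^n)\ge n\,\mathrm{KL}(Q\|\mathcal D)$. Jensen's inequality for $G$ gives
$$\Lambda(g)\le-nt\mathcal R_Q-n\,\mathrm{KL}(Q\|\mathcal D)+s\,g\cdot X_Q-\tfrac{s^2}2|X_Q|^2 .$$
Define the Lipschitz function
$$H(g)=\sup_Q\big[-nt\mathcal R_Q-n\,\mathrm{KL}(Q\|\mathcal D)+s\,g\cdot X_Q\big].$$
Since $s(g-g')\cdot X-\frac{s^2}2|X|^2\le\frac12|g-g'|^2$, we have $\Lambda(g)\le H(g')+\frac12|g-g'|^2$ for every $g'$. By (13), $\ln\mathbb E_ge^{\Lambda(g)}\le\mathbb E\,H(g)$.

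Split the KL term of $H$ into the fractions $1-\eta$ and $\eta$. The Donsker–Varadhan formula, applied to the second part, gives
$$H(g)\le n\sup_Q\big[-t\mathcal R_Q-(1-\eta)\mathrm{KL}(Q\|\mathcal D)\big]+\eta n\ln\mathbb E_{\mathcal D}\exp\Big(\frac{s\,g\cdot\xi}{\eta n}\Big).$$
By Jensen's inequality and $|\xi|^2=2$, the last term has mean at most $s^2/(\eta n)=2t/\eta$. ∎

### A.4 Remaining Proofs

**Proof of Corollary 4.** For each integer $J\ge2$, apply Theorem 3 with $\eta=1/J$ and failure probability $\varepsilon/(J(J-1))$. By the union bound and Lemma 10(b), with probability at least $1-\varepsilon$, for all $q$ and $J$,
$$n\,\Psi\big(\widehat{\mathcal R}_S(k_q)\,\|\,\mathcal R_{\mathcal D}(k_q)\big)\le(1-1/J)^{-3}(C+3\ln J)+4J^2 .$$
Let $z=(1+C)^{1/3}\ge1$ and $J=\lceil z\rceil+1$. Then $(1-1/J)^{-3}\le1+7/z\le8$, $J\le3z$, and $\ln J\le z\ln3$. The right side is at most $C+(7+27+36)z^2$. ∎

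**Proof of Proposition 5.** Take $Y=\{\pm1\}$ and $v=yu$. Then $b:=b(\mathcal D)=|\mathbb Ev|$ and $b(P_S)=|\frac1n\sum_iv_i|$. Fix a vector $w$ and $t\ge0$. The function $\cosh(t\sqrt{\cdot})$ is convex and nondecreasing. Moreover $|w+v|^2=|w|^2+1+2w\cdot v$, with $|w\cdot v|\le|w|$ and $\mathbb E[w\cdot v]\le b|w|$. Therefore
$$\mathbb E\cosh(t|w+v|)\le\tfrac{1+b}2\cosh\big(t(|w|+1)\big)+\tfrac{1-b}2\cosh\big(t(|w|-1)\big)\le\cosh(t|w|)\,(\cosh t+b\sinh t).$$
By induction, $\mathbb E\cosh(nt\,b(P_S))\le(\cosh t+b\sinh t)^n$. Markov's inequality, optimized over $t$, gives $\Pr(b(P_S)\ge a)\le2e^{-n\phi(a,b)}$.

The variable $Z=n\phi(b(P_S),b)$ thus satisfies $\Pr(Z>z)\le\min(1,2e^{-z})$, and $Z\le n\phi(1,0)=n\ln2$. Hence $\mathbb Ee^Z\le2+2(n-1)\ln2\le2n$. The last step of the proof of Theorem 3 now applies. ∎

**Proof of Corollary 6.** On the event of Theorem 3, inequality (2) gives $\Psi(r\|\mathcal R_{\mathcal D}(k_q))\le\gamma$. If $\Delta=\mathcal R_{\mathcal D}(k_q)-r$ is positive, Lemma 10(c) yields $\Delta^2\le4\gamma(1-2r)(r+\Delta)$. In all cases,
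$$\mathcal R_{\mathcal D}(k_q)\le\widehat{\mathcal R}_S(k_q)+\frac2{\eta n}+2\sqrt{r(1-2r)\gamma}+4\gamma.\tag{14}$$

Next, write $\mathcal L^\circ_P=\frac12-\sum_y\varphi(\pi_y)$ with $\varphi(v)=v^2-\frac12(2v-1)_+^2$. The function $\varphi(v)-v^2$ is concave, and the variances of the empirical class proportions sum to at most $1/n$. Hence $\mathbb E\mathcal L^\circ_{P_S}\ge\mathcal L^\circ_{\mathcal D}-\frac1n$.

Since $\varphi'(v)=2\min(v,1-v)\in[0,1]$, changing one label raises one term of the sum and lowers another, each by at most $1/n$. So $\mathcal L^\circ_{P_S}$ changes by at most $1/n$. By McDiarmid's inequality, with probability at least $1-\varepsilon$,
$$\mathcal L^\circ_{\mathcal D}\le\mathcal L^\circ_{P_S}+\frac1n+\sqrt{\frac{\ln(1/\varepsilon)}{2n}} .$$
Add this to (14), and use $\mathcal L^\circ_{P_S}+\widehat{\mathcal R}_S(k_q)=(1-\frac1n)\widehat{\mathcal L}_S(k_q)\le\widehat{\mathcal L}_S(k_q)$. ∎
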